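\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\usepackage[top=2cm, bottom=2cm, left=2cm, right=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Phase portraits of the Kuramoto model on oriented and undirected cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Identical Kuramoto oscillators have the same phase-locked configurations on an oriented cycle as on the underlying undirected cycle.
We ask whether the two systems have the same phase portrait altogether.
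Suppose that the $n\geq3$ couplings have equal magnitude and that $n^-$ of them are negative.
If $n-2n^-$ is not a multiple of four, we prove that both flows, taken modulo common rotations, are Morse--Smale, and that they are topologically equivalent.
Without this arithmetic condition, we determine all heteroclinic connections between hyperbolic synchronous states.
The connecting orbits form a binomial number of open cells, parametrized by the times at which the angle differences become acute.
As a consequence, for equal positive couplings and $n\geq5$, each initial winding number of modulus less than $n/2$ leads with positive probability to each final winding number of modulus less than $n/4$.
The assumption of equal magnitudes cannot be dropped: the equivalence fails for six oscillators with one sufficiently strong edge.
\end{abstract}

\paragraph{Keywords.}
Kuramoto model, oriented graphs, signed graphs, Morse--Smale flows, heteroclinic orbits, basins of attraction.

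\paragraph{AMS subject classifications.}
34D06, 34C37, 37D15

\section{Introduction}
The Kuramoto model~\cite{Kur75} on a cycle is one of the simplest oscillator networks with several stable synchronous states.
For $n\geq 3$ oscillators with identical natural frequencies, it reads, in a rotating frame,
\begin{align}\label{eq:kuramoto}
 \dot\theta_i &= -a_i\sin(\theta_i-\theta_{i+1})-\kappa\, a_{i-1}\sin(\theta_i-\theta_{i-1})\, , & i&\in\{1,...,n\}\, ,
\end{align}
with indices modulo $n$ and edge weights $a_i\neq0$.
The cycle is \emph{oriented} for $\kappa=0$ and \emph{undirected} for $\kappa=1$.

On the undirected cycle with equal weights, the equilibria and their indices are known~\cite{Meh11,Bue26}.
The saddles of index one are the transition states between neighboring twisted states~\cite{Ber25}.
The size and shape of the basins of attraction are studied in~\cite{Wil06,Zha21,Gro25}.
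On the oriented cycle, Rogge and Aeyels~\cite{Rog04} analyzed local stability, and Ha and Kang~\cite{Ha12} found explicit subsets of the basins.
Delabays, Jacquod and D\"orfler~\cite{Del19} proved global synchronization for arbitrary signed weights.
They also pointed out that the two cycles have the same synchronous angle differences and similar stability properties.

In this manuscript, we ask how far this resemblance goes.
\emph{Once the common rotation is factored out, is there a homeomorphism sending the orbits of the oriented cycle to those of the undirected cycle?}
Equilibria and a Lyapunov function do not decide this question, because the connections between saddles may change as $\kappa$ goes from $0$ to $1$.
One has to control the intersections of all stable and unstable manifolds.

Global descriptions of this kind were recently obtained for all-to-all coupling~\cite{Dai25,Bur26}, where permutation symmetry provides many invariant subtori.
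Transversality is also classical for scalar parabolic equations~\cite{Hen85,Ang86} and for tridiagonal systems~\cite{Fus88}, and the connections are known in the parabolic case~\cite{Fie96}.
These works served as models for our statements.
The classical proofs count sign changes of solutions and need linearized couplings of fixed sign, which~\eqref{eq:kuramoto} does not have.
To our knowledge, neither transversality nor the full connection graph was known for cycles of general length, even undirected ones.

In section~\ref{sec:equiv}, we assume that the weights have equal magnitude and prove that stable and unstable manifolds of hyperbolic equilibria are always transverse.
If $n^-$ is the number of negative weights and $n-2n^-\notin4\Z$, the answer to our question is then positive.
In the remaining case the flows have degenerate equilibria, and we do not settle their equivalence.

In section~\ref{sec:conn}, still for equal magnitudes but for all $n$ and $n^-$, we decide which hyperbolic equilibria are connected, and we parametrize the connecting orbits.
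We apply this to the boundaries of the basins and to the relation between initial and final winding numbers, which was explored numerically in~\cite{Del19}.

In section~\ref{sec:tight}, we show by an example that the answer can be negative for weights of different magnitudes.
The classical results that we use are collected in Appendix~\ref{ap}.

\subsection{Definitions and properties}
Until section~\ref{sec:tight}, we take $|a_i|=1$ and $\kappa\in[0,1]$.
We attach to edge $i$ the angle $x_i\coloneqq\theta_i-\theta_{i+1}$ if $a_i=1$, and $x_i\coloneqq\theta_i-\theta_{i+1}+\pi$ if $a_i=-1$.
Then $\dot\theta_i=-\sin x_i+\kappa\sin x_{i-1}$.
After rescaling time by $1+\kappa$, we obtain
\begin{align}\label{eq:main}
 \dot x &= (P-I)\sin x\, ,
\end{align}
where the sine acts componentwise, $P_{i,i+1}=1/(1+\kappa)$, $P_{i,i-1}=\kappa/(1+\kappa)$, and the other entries of $P$ vanish.

From now on, $P$ is \emph{any irreducible doubly stochastic} $n\times n$ matrix.
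With $\one\coloneqq(1,...,1)$, the kernel of $P-I$ is $\R\one$ and its range is $\one^\perp$.
The sum of the angles is conserved, so~\eqref{eq:main} defines a flow on each of the $(n-1)$-dimensional tori
\begin{align}
 X_\Phi &\coloneqq \Big\{x\in\T^n\colon \sum_i x_i=\Phi \bmod 2\pi\Big\}\, , & \T&\coloneqq\R/2\pi\Z\, .
\end{align}
System~\eqref{eq:kuramoto} modulo common rotations is the flow on $X_{\pi n^-}$, and its synchronous states are the equilibria of this flow.
We call $\Phi$ \emph{resonant} if $\Phi=\pm n\pi/2 \bmod 2\pi$.
For $\Phi=\pi n^-$, this means $n-2n^-\in4\Z$.

The stable and unstable manifolds of a hyperbolic equilibrium $e$ in $X_\Phi$ are written $W^s(e)$ and $W^u(e)$, and its \emph{index} is $\ind e\coloneqq\dim W^u(e)$.
Two flows are \emph{topologically equivalent} if a homeomorphism maps the orbits of one onto the orbits of the other and preserves the direction of time.

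The Lyapunov function of~\cite{Del19} works for every $P$:
\begin{align}\label{eq:V}
 V(x) &\coloneqq \sum_i(1-\cos x_i)\, , & \dot V &= -\frac12\sum_{i,j}P_{ij}(\sin x_i-\sin x_j)^2\, .
\end{align}
The equilibria are the states whose sines are all equal, and $\dot V<0$ elsewhere.
Hence every limit point of a solution, as $t\to\pm\infty$, is an equilibrium.

\subsection{Two monotone winding numbers}
For the undirected cycle, Groisman, De Vita, Fern\'andez Bonder and Zhang~\cite{Gro25} observed that an angle difference never leaves $(-\pi/2,\pi/2)$ once it has entered it.
We need the following strict form of their observation.

\begin{lemma}\label{lem:lock}
 Let $x(t)$ be a solution of~\eqref{eq:main} other than the constant solutions $\pm\frac\pi2\one$.
 For each $i$, the function $\cos x_i(t)$ has at most one zero on $\R$.
 If there is a zero, the function is negative before it and positive after it.
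\end{lemma}

\begin{proof}
 By the symmetry $x\mapsto-x$, it suffices to consider a time $T$ with $x_i(T)=\pi/2$.
 Let $z\coloneqq x_i-\pi/2$, lifted to $\R$ with $z(T)=0$, and let $h\coloneqq1-(P\sin x)_i\geq0$.
 Then $\dot z=cz-h$, where $c\coloneqq(1-\cos z)/z$ is continuous in $t$, and so
 \begin{align}
  z(t) &= -\int_T^t h(s)\exp\Big(\int_s^tc\Big)ds\, .
 \end{align}
 If $h\equiv0$, then $x_j\equiv\pi/2$ for all $j$ with $P_{ij}>0$.
 For these $j$, the equation $\dot x_j=0$ gives $(P\sin x)_j\equiv1$, and irreducibility yields $x\equiv\frac\pi2\one$, which is excluded.
 The analytic function $h$ therefore has isolated zeros, so $z>0$ before $T$ and $z<0$ after $T$.
 Thus every zero of $\cos x_i$ is isolated and is a change of sign from negative to positive.
 There cannot be two of them.
\end{proof}

If $x_i(T_i)=\sigma_i\pi/2$ with $\sigma_i\in\{\pm1\}$, we say that edge $i$ \emph{locks} at time $T_i$ on \emph{side} $\sigma_i$.
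For a state $x$, let $O\coloneqq\{i\colon\cos x_i<0\}$ be the set of \emph{obtuse} edges.
Let $\eta_i\coloneqq-1$ for $i\in O$ and $\eta_i\coloneqq1$ otherwise, and define
\begin{align}\label{eq:q}
 m &\coloneqq \sum_i\eta_i\, , & \alpha_i &\coloneqq \arcsin(\sin x_i)\in\Big[-\frac\pi2,\frac\pi2\Big]\, , & q^\pm &\coloneqq \frac1{2\pi}\sum_i\eta_i\Big(\frac\pi2\pm\alpha_i\Big)\, .
\end{align}
The $i^{\rm th}$ term of the last sum is the representative of $\pi/2\pm x_i$ in $(-\pi,\pi]$.
Thus $q^+$ and $q^-$ are winding numbers whose cuts have been moved by a quarter turn.
On $X_\Phi$ they satisfy
\begin{align}\label{eq:constraints}
 q^++q^- &= \frac m2=\frac n2-|O|\, , & q^\pm &\in \frac n4\pm\frac{\Phi}{2\pi}+\Z\, .
\end{align}
We call $(O,q^+,q^-)$ the \emph{label} of $x$.
Unlike the usual winding number, it evolves monotonically.

\begin{proposition}\label{prop:label}
 Along a nonconstant solution, the label changes only at locking times.
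 Each edge that locks leaves $O$.
 It adds one to $q^+$ if its side is $+1$, and it adds one to $q^-$ if its side is $-1$.
\end{proposition}

\begin{proof}
 As long as $\cos x_i\neq0$, the quantity $\eta_i\alpha_i-x_i$ is constant.
 Since $\sum_ix_i$ is conserved, $q^\pm$ is constant between locking times.
 When edge $i$ locks, $\alpha_i=\sigma_i\pi/2$ and $\eta_i$ jumps from $-1$ to $1$.
 Inserting this in~\eqref{eq:q} gives the claim.
\end{proof}

\subsection{Synchronous states}
At an equilibrium, all $\alpha_i$ have a common value $\alpha$, and
\begin{align}\label{eq:q_eq}
 q^\pm &= \frac{m}{2\pi}\Big(\frac\pi2\pm\alpha\Big)\, , & V &= n-m\cos\alpha\, .
\end{align}
In particular $q^+q^-\geq0$.
With the value of $V$ in mind, we call the equilibrium \emph{low} if $q^+,q^->0$ and \emph{high} if $q^+,q^-<0$.
The next proposition restates the classification of~\cite{Meh11,Bue26} in terms of labels, for general $P$ and $\Phi$.

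\begin{proposition}\label{prop:eq}
 (i) An equilibrium is hyperbolic in $X_\Phi$ if and only if it is low or high.
 Its index is $|O|$ if it is low and $|O|-1$ if it is high.

 (ii) Each triple $(O,q^+,q^-)$ satisfying~\eqref{eq:constraints} and $q^+q^->0$ is the label of exactly one equilibrium in $X_\Phi$.

 (iii) All equilibria in $X_\Phi$ are hyperbolic if and only if $\Phi$ is nonresonant.
\end{proposition}

\begin{proof}
 {\it (i)} The Jacobian is $J=\cos\alpha\,(P-I)D$ with $D\coloneqq\diag(\eta)$, acting on $\one^\perp$.
 If $q^+q^-=0$, then either $\cos\alpha=0$ and $J=0$, or $m=0$ and $\eta\in\one^\perp$ is in the kernel of $J$.
 Otherwise, let $H(y)\coloneqq y^\top Dy$.
 Along $\dot y=Jy$, we have
 \begin{align}
  \dot H &= -\cos\alpha\sum_{i,j}P_{ij}(\eta_iy_i-\eta_jy_j)^2\, ,
 \end{align}
 which is negative definite on $\one^\perp$ because $\eta\notin\one^\perp$.
 By Theorem~\ref{thm:inertia}, the equilibrium is hyperbolic and its index is the number of negative squares of $H$ on $\one^\perp$.
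 On $\R^n$, the form $H$ has $|O|$ negative squares.
 The splitting $\R^n=\one^\perp\oplus\R\eta$ is $H$-orthogonal and $H(\eta)=m$, which gives the index.

 {\it (ii)} Equation~\eqref{eq:q_eq} forces $\alpha=\frac\pi2(q^+-q^-)/(q^++q^-)\in(-\frac\pi2,\frac\pi2)$.
 The state with $x_i=\pi-\alpha$ on $O$ and $x_i=\alpha$ elsewhere has the required label, and it lies in $X_\Phi$ by~\eqref{eq:constraints}.

 {\it (iii)} If $\Phi$ is nonresonant, $q^+$ and $q^-$ are not integers, so they do not vanish.
 If $\Phi$ is resonant, $X_\Phi$ contains one of the states $\pm\frac\pi2\one$.
\end{proof}

\begin{lemma}\label{lem:conv}
 (i) If a solution has the label of a hyperbolic equilibrium $e$ for all large $t$, then it converges to $e$ as $t\to\infty$.
 The same holds in backward time.

 (ii) For each $\varepsilon>0$ there is $\tau(\varepsilon)>0$ such that no solution in $\T^n$ spends more than time $\tau(\varepsilon)$ in the set
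 \begin{align}
  N_\varepsilon &\coloneqq \{x\in\T^n\colon\min(q^+,q^-)\leq-\varepsilon\, ,~\max(q^+,q^-)\geq\varepsilon\}\, .
 \end{align}
\end{lemma}

\begin{proof}
 Suppose that states with a common obtuse set $O$ converge to an equilibrium with angle $\alpha$.
 By continuity of the $\alpha_i$, their numbers $q^\pm$ converge to $(n-2|O|)(\pi/2\pm\alpha)/2\pi$.
 In case {\it (i)}, this shows that every limit point has the same angle $\alpha$ as $e$.
 As $|\alpha|<\pi/2$, it also has the same obtuse set, so it equals $e$.
 For {\it (ii)}, the two limits cannot have strictly opposite signs, so the closure of $N_\varepsilon$ contains no equilibrium.
 On this compact set $\dot V$ is bounded away from zero, while $0\leq V\leq2n$.
\end{proof}

\section{Equivalence of oriented and undirected cycles}\label{sec:equiv}
The linearization of~\eqref{eq:main} along a solution, and the equation for the difference of two solutions, both have the form
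\begin{align}\label{eq:lin}
 \dot y &= (P-I)\diag(b(t))\,y\, .
\end{align}
The coefficients $b_i$ take both signs, so this system does not preserve the componentwise order.
We show that a primitive of its solutions nevertheless obeys a maximum principle, provided that the maximum is taken over all edges and all times together.

\subsection{A maximum principle}
\begin{lemma}\label{lem:max}
 Let $b\colon\R\to\R^n$ be continuous, with limits $b^\pm$ at $\pm\infty$ whose entries are nonzero, and let $\mu^\pm\coloneqq\sum_i1/b_i^\pm$.
 Let $y$ be a solution of~\eqref{eq:lin} that decays exponentially at both $+\infty$ and $-\infty$.
 Then $y\equiv0$ in each of the following cases:

 (i) $\mu^+>0$ or $\mu^-<0$, and $y_i(t)=0$ whenever $b_i(t)=0$;

 (ii) $\mu^-<0<\mu^+$, and $y_i(t)\geq0$ whenever $b_i(t)=0$.
\end{lemma}

\begin{proof}
 Let $Y_i(t)\coloneqq\int_{-\infty}^tb_iy_i$.
 The function $Y$ is bounded and tends to zero at $-\infty$.
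 Integrating~\eqref{eq:lin} gives
 \begin{align}\label{eq:Y}
  y &= (P-I)Y\, , & \dot Y_i &= b_iy_i\, .
 \end{align}

 {\it Step 1: if $\sup_{i,t}Y_i(t)$ is attained, then $y\equiv0$.}
 At a maximum point $(i,t)$, equation~\eqref{eq:Y} gives $y_i(t)\leq0$ and $b_i(t)y_i(t)=0$.
 Under either hypothesis, it follows that $y_i(t)=0$.
 Hence $(j,t)$ is also a maximum point whenever $P_{ij}>0$.
 By irreducibility, $y(t)=0$, and so $y\equiv0$.

 {\it Step 2: if $\mu^+>0$ and $t_0$ is large, then $Y_i(t)\leq\max_jY_j(t_0)$ for all $i$ and $t\geq t_0$.}
 Since the range of $P-I$ is $\one^\perp$, there is $c\in\R^n$ with $((P-I)c)_i=1/b_i^+-\mu^+/n$.
 For $t_0$ large, we have
 \begin{align}\label{eq:barrier}
  b_i(t) &\neq 0\, , & 1/b_i(t) &> ((P-I)c)_i\, , & &\text{for all $i$ and $t\geq t_0$}\, .
 \end{align}
 For $\varepsilon>0$, the function $Z_i(t)\coloneqq Y_i(t)-\varepsilon(t+c_i)$ attains its maximum over all $i$ and $t\geq t_0$.
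 Suppose that this happens at $(i,t)$ with $t>t_0$.
 Then $\dot Z_i=0$ gives $y_i=\varepsilon/b_i$, and $((P-I)Z)_i\leq0$ gives $y_i\leq\varepsilon((P-I)c)_i$.
 This contradicts~\eqref{eq:barrier}.
 The maximum is therefore attained at $t_0$, and we let $\varepsilon\to0$.

 Reversing time replaces $b(t)$ by $-b(-t)$ in~\eqref{eq:lin} and~\eqref{eq:Y}.
 Thus the analogous bound holds near $-\infty$ if $\mu^-<0$.

 {\it Step 3: conclusion.}
 In case {\it (ii)}, Step 2 applies at both ends, so the supremum is attained and Step 1 applies.
 In case {\it (i)}, we may assume $\mu^+>0$, by reversing time before defining $Y$.
 If $y\not\equiv0$, then $Y\not\equiv0$, and after possibly replacing $y$ by $-y$ we have $\sup Y>0$.
 This supremum is attained, by Step 2 and because $Y\to0$ at $-\infty$.
 Step 1 gives a contradiction.
\end{proof}

\subsection{Transversality}
\begin{theorem}\label{thm:transv}
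 For any $P$ and $\Phi$, and any hyperbolic equilibria $e,e'\in X_\Phi$, the manifolds $W^u(e)$ and $W^s(e')$ intersect transversally in $X_\Phi$.
\end{theorem}

\begin{proof}
 By~\eqref{eq:V}, $W^u(e)\cap W^s(e)=\{e\}$, where the intersection is transverse.
 Let then $x(t)$ be a solution from $e$ to $e'\neq e$, and let $S$ be the set of edges that lock along it.
 The label is constant near a hyperbolic equilibrium in $X_\Phi$.
 By Proposition~\ref{prop:label}, we have $O(e')=O(e)\setminus S$ and $m(e')=m(e)+2|S|$.
 So either $e$ and $e'$ have the same type, or $e$ is high and $e'$ is low.
 By Proposition~\ref{prop:eq}, $\ind e-\ind e'$ equals $|S|$ in the first case and $|S|-1$ in the second.

 Let $E$ be the intersection of the tangent spaces of $W^u(e)$ and $W^s(e')$ at $x(0)$.
 Each vector of $E$ generates a solution $y$ of~\eqref{eq:lin}, with $b_i=\cos x_i$, that decays exponentially at both ends.
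 Here $\mu^-=m(e)/\cos\alpha(e)$ and $\mu^+=m(e')/\cos\alpha(e')$, and $b_i$ vanishes only at the locking time $T_i$, for $i\in S$.

 By Lemma~\ref{lem:max}(i), the linear map $E\to\R^S$, $y\mapsto(y_i(T_i))_{i\in S}$, is injective.
 If $e$ is high and $e'$ is low, Lemma~\ref{lem:max}(ii) shows that its image does not contain $(1,...,1)$.
 In both cases $\dim E\leq\ind e-\ind e'$.
 The sum of the two tangent spaces therefore has dimension
 \begin{align}
  \ind e+(n-1-\ind e')-\dim E &\geq n-1\, ,
 \end{align}
 which is transversality.
\end{proof}

\begin{theorem}\label{thm:equiv}
 Let $\Phi$ be nonresonant.
 For every irreducible doubly stochastic matrix $P$, the flow of~\eqref{eq:main} on $X_\Phi$ is Morse--Smale.
 Any two of these flows are topologically equivalent, by a homeomorphism that fixes every equilibrium.

 In particular, if all weights have the same magnitude and $n-2n^-\notin4\Z$, the oriented and the undirected cycle are topologically equivalent modulo common rotations.
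\end{theorem}

\begin{proof}
 By~\eqref{eq:V}, all points other than equilibria are wandering.
 By Proposition~\ref{prop:eq}, the equilibria are finite in number, hyperbolic and independent of $P$.
 Together with Theorem~\ref{thm:transv}, this is the Morse--Smale property.

 By Theorem~\ref{thm:PS}, the flows of all matrices close to a given $P$ are equivalent to the flow of $P$, by homeomorphisms close to the identity.
 Such homeomorphisms fix the equilibria.
 The irreducible doubly stochastic matrices form a convex set.
 We cover the segment between two of them by finitely many of these neighborhoods and compose the homeomorphisms.
\end{proof}

\begin{remark}
 By Theorem~\ref{thm:PS}, the phase portrait of a nonresonant cycle also survives small changes of the weights and natural frequencies, and the addition of weak edges.
 How small they must be may depend on $n$.
\end{remark}

\section{Heteroclinic connections}\label{sec:conn}
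We now describe the phase portrait itself.
Unless stated otherwise, $\Phi$ may be resonant in this section.

\subsection{Necessary and sufficient condition}
Let $e\neq e'$ be hyperbolic equilibria in $X_\Phi$, with obtuse sets $O$ and $O'$.
We define
\begin{align}
 M &\coloneqq W^u(e)\cap W^s(e')\, , & S &\coloneqq O\setminus O'\, , & k^\pm &\coloneqq q^\pm(e')-q^\pm(e)\in\Z\, .
\end{align}
If $O'\subset O$, then $|S|=k^++k^-$ by~\eqref{eq:constraints}.
Along the solution starting at $x\in M$, exactly the edges of $S$ lock.
We write $T(x)\in\R^S$ for their locking times, and $M_\sigma$ for the subset of $M$ where their sides are given by $\sigma\in\{\pm1\}^S$.
The next theorem says that the monotonicity of the label is the only obstruction to a connection.

\begin{theorem}\label{thm:conn}
 The set $M$ is nonempty if and only if
 \begin{align}\label{eq:order}
  O' &\subset O\, , & k^+ &\geq 0\, , & k^- &\geq 0\, .
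 \end{align}
 In this case, $M$ has exactly $\binom{k^++k^-}{k^+}$ connected components, namely the sets $M_\sigma$ where $\sigma$ has $k^+$ positive entries.
 For each such $\sigma$:

 (i) if $e$ and $e'$ are both low or both high, $T$ is a homeomorphism from $M_\sigma$ onto $\R^S$;

 (ii) if $e$ is high and $e'$ is low, $T$ induces a homeomorphism from $M_\sigma$ onto $\R^S/\R\sigma$.
\end{theorem}

\begin{proof}
 Proposition~\ref{prop:label} shows that~\eqref{eq:order} is necessary and that $M$ is the union of the listed sets $M_\sigma$.
 By Lemma~\ref{lem:lock}, each locking is a strict change of sign of a cosine.
 Hence $T$ is continuous on $M$ and the sides are locally constant.
 It remains to assume~\eqref{eq:order}, fix $\sigma$, and prove {\it (i)} and {\it (ii)}.
 Note that $S\neq\emptyset$ because $e$ and $e'$ have different labels, and that $\sigma$ takes both values in case {\it (ii)}.

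 We use the intervals
 \begin{align}
  I_i &\coloneqq \Big(-\frac\pi2,\frac\pi2\Big)+\left\{
  \begin{array}{ll}
   0\, , & \text{if } i\notin O\, ,\\
   \pi\, , & \text{if } i\in O'\, ,\\
   \sigma_i\pi\, , & \text{if } i\in S\, ,
  \end{array}\right.
 \end{align}
 and the lift $\tilde e\in\prod_iI_i$ of $e$ to $\R^n$.

 {\it Step 1: injectivity.}
 Let $x,\hat x$ be solutions in $M_\sigma$ with locking times $T$ and $\hat T=T+c\sigma$, where $c=0$ in case {\it (i)}.
 In case {\it (ii)} we may assume $c\geq0$, by exchanging the two solutions.
 Lift both to $\R^n$ so that they tend to $\tilde e$ at $-\infty$.
 Their $i^{\rm th}$ coordinates stay in $I_i$, except that for $i\in S$ they pass through $\sigma_i\pi/2$ at the locking time and then stay in $(-\pi/2,\pi/2)$.
 So both tend to the same lift of $e'$, and $y\coloneqq\hat x-x$ decays exponentially at both ends.
 It solves~\eqref{eq:lin} with
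 \begin{align}
  b_i &\coloneqq \int_0^1\cos(x_i+sy_i)\,ds\, ,
 \end{align}
 and $\mu^-$, $\mu^+$ have the signs of $m(e)$, $m(e')$.

 If $x_i(t)$ and $\hat x_i(t)$ lie in the same component of $\{\cos\neq0\}$, then $b_i(t)\neq0$.
 Thus $b_i(t)=0$ requires that $i\in S$ and that $t$ is in the closed interval between $T_i$ and $\hat T_i$.
 On this interval,
 \begin{align}
  x_i(t) &\leq \sigma_i\pi/2 \leq \hat x_i(t)\, ,
 \end{align}
 for either value of $\sigma_i$, with equalities if $c=0$.
 Lemma~\ref{lem:max} gives $\hat x=x$.

 {\it Step 2: compactness.}
 Call a solution an \emph{$L$-segment with times $T$} if it has the label of $e$ at time $-L$, and if the edges locking in $(-L,L]$ are exactly those of $S$, on the sides $\sigma$ and at the times $T$.
 Let $x^\nu$ be $L_\nu$-segments with times $T^\nu$, where $L_\nu\to\infty$ and $T^\nu\to T$.
 We claim that every accumulation point of $x^\nu(0)$ lies in $M_\sigma$ and has locking times $T$.

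 Let $x(t)$ be the solution through such a point.
 Then $x_i(T_i)=\sigma_i\pi/2$ for $i\in S$.
 At all times, $\cos x_i\geq0$ for $i\notin O$ and $\cos x_i\leq0$ for $i\in O'$.
 For $t<\min_iT_i$ and $\nu$ large, $x^\nu(t)$ has the label of $e$.
 Passing to the limit in the formula for $\pi(q^+-q^-)$ gives
 \begin{align}\label{eq:limit}
  \sum_i\eta_i(e)\,\alpha_i(x(t)) &= m(e)\,\alpha(e)\, .
 \end{align}
 Since $m(e)\neq0$ and $|\alpha(e)|<\pi/2$, this excludes $x\equiv\pm\frac\pi2\one$.
 By Lemma~\ref{lem:lock}, the edges of $S$ lock at the times $T$ and the other cosines never vanish.
 By~\eqref{eq:limit}, $x(t)$ has the label of $e$ before the first locking time.
 By Proposition~\ref{prop:label}, it has the label of $e'$ after the last one.
 The claim follows from Lemma~\ref{lem:conv}(i).

 {\it Step 3: surjectivity.}
 The map $x(t)\mapsto\pi\one-x(-t)$ sends solutions in $X_\Phi$ to solutions in $X_{n\pi-\Phi}$.
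 It keeps the sides, changes the sign of the locking times, and turns the label $(O,q^+,q^-)$ of a hyperbolic equilibrium into $(O^c,-q^+,-q^-)$.
 This reduces the case of two high equilibria to that of two low ones.
 We may thus assume that $e'$ is low.

 Fix $T\in\R^S$.
 For a parameter $\lambda\in[-\lambda_0,\lambda_0]$ and $L>\lambda_0+\max_i|T_i|$, we look for a solution of~\eqref{eq:main} in $\R^n$ with
 \begin{align}\label{eq:bvp}
  \begin{array}{llll}
   \text{case {\it (i)}:} & x_i(-L)=\lambda~~(i\notin O)\, , & x_i(L)=\pi~~(i\in O')\, , & x_i(T_i)=\sigma_i\pi/2~~(i\in S)\, ,\\[1mm]
   \text{case {\it (ii)}:} & x_i(-L)=0~~(i\notin O)\, , & x_i(L)=\pi~~(i\in O')\, , & x_i(T_i+\lambda\sigma_i)=\sigma_i\pi/2~~(i\in S)\, .
  \end{array}
 \end{align}
 In case {\it (i)}, we require $\lambda_0<\pi/2$, and there is an index $i\notin O$ because $e$ is low.
 In case {\it (ii)}, $\sigma$ takes both values.
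 So a solution of~\eqref{eq:bvp} is never $\pm\frac\pi2\one$ modulo $2\pi$.
 By Lemma~\ref{lem:lock}, it satisfies $x(-L)\in\prod_iI_i$, and only the edges of $S$ lock in $[-L,L]$.
 As $\eta_i\alpha_i-x_i$ is constant on $I_i$, we get
 \begin{align}\label{eq:delta}
  q^\pm(x(-L)) &= q^\pm(e)\pm\delta\, , & \delta &\coloneqq \frac1{2\pi}\sum_i(x_i(0)-\tilde e_i)\, .
 \end{align}
 If $\delta=0$, the solution is an $L$-segment.
 We now choose $\lambda_0>0$, independently of $L$, such that every solution of~\eqref{eq:bvp} satisfies
 \begin{align}\label{eq:signs}
  \delta &> 0 \quad\text{if }\lambda=\lambda_0\, , & \delta &< 0 \quad\text{if }\lambda=-\lambda_0\, .
 \end{align}
 Let $\varepsilon$ be the smallest of the four numbers $|q^\pm(e)|$, $|q^\pm(e')|$.

 In case {\it (i)}, take $\lambda_0$ such that $n(\pi/2-\lambda_0)<2\pi\varepsilon$.
 Obtuse edges contribute negatively to~\eqref{eq:q}.
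 Hence $q^-(x(-L))<\varepsilon$ if $\lambda=\lambda_0$, and $q^+(x(-L))<\varepsilon$ if $\lambda=-\lambda_0$.
 With~\eqref{eq:delta}, this gives~\eqref{eq:signs}.

 In case {\it (ii)}, take $\lambda_0\coloneqq\tau+\max_i|T_i|$, where $\tau=\tau(\varepsilon)$ is given by Lemma~\ref{lem:conv}(ii).
 If $\lambda=\lambda_0$, then throughout $(-\tau,\tau)$ the edges with $\sigma_i=-1$ have locked and those with $\sigma_i=1$ have not.
 On this interval,
 \begin{align}\label{eq:mixed}
  (q^+,q^-) &= \big(q^+(e)+\delta\, ,~q^-(e')-\delta\big)\, .
 \end{align}
 If $\delta\leq0$, the solution would spend time $2\tau$ in $N_\varepsilon$, so $\delta>0$.
 If $\lambda=-\lambda_0$, the pair is $(q^+(e')+\delta,\,q^-(e)-\delta)$, and $\delta<0$ for the same reason.

 Write~\eqref{eq:bvp} as $x_i(t_i(\lambda))=\xi_i(\lambda)$, where $|t_i|\leq L$ and $|\xi_i|\leq\pi$.
 Let $x(t;z)$ be the solution with $x(0)=z$, and let $\Pi$ be the nearest-point projection of $\R$ onto $[-\lambda_0,\lambda_0]$.
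 Since $|\dot x_i|\leq2$, the continuous map
 \begin{align}
  (z,\lambda) &\longmapsto \Big(\big[\xi_i(\lambda)+z_i-x_i(t_i(\lambda);z)\big]_{i=1}^n\, ,~\Pi\big(\lambda-\delta(z)\big)\Big)
 \end{align}
 sends $[-\pi-2L,\pi+2L]^n\times[-\lambda_0,\lambda_0]$ into itself.
 By Brouwer's theorem it has a fixed point, which solves~\eqref{eq:bvp}.
 There, $\delta>0$ would force $\lambda=-\lambda_0$, and $\delta<0$ would force $\lambda=\lambda_0$.
 Both contradict~\eqref{eq:signs}, so $\delta=0$.

 For all large $L$ we have found an $L$-segment, with times $T$ in case {\it (i)}, and with times $T+\lambda\sigma$, $|\lambda|\leq\lambda_0$, in case {\it (ii)}.
 Step 2, applied along a subsequence, proves surjectivity.

 {\it Step 4: continuity of the inverse.}
 A solution in $M_\sigma$ is an $L$-segment for all large $L$.
 In case {\it (i)}, Steps 1 and 2 then show that convergence of the locking times implies convergence in $M_\sigma$.
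 In case {\it (ii)}, suppose that $T(x^\nu)=T^\nu+\lambda_\nu\sigma$ with $T^\nu$ convergent.
 The argument following~\eqref{eq:mixed}, with $\delta=0$, shows that $|\lambda_\nu|\leq\tau+\max_i|T_i^\nu|$.
 Every subsequence therefore has a further subsequence to which Step 2 applies, and by Step 1 all the limits coincide.
\end{proof}

\begin{remark}
 In the coordinates $T$, the flow on $M_\sigma$ is the translation $T\mapsto T-t(1,...,1)$, whatever $P$ is.
 Even in the resonant case, the oriented and undirected cycles are thus conjugate on each set of orbits joining two hyperbolic equilibria.
\end{remark}

\subsection{Basins of attraction and winding numbers}
By Proposition~\ref{prop:eq}, the hyperbolic sinks are the low equilibria with no obtuse edge, and the hyperbolic sources are the high equilibria whose edges are all obtuse.
Any such pair satisfies~\eqref{eq:order}.

\begin{corollary}\label{cor:source}
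 Every hyperbolic source of~\eqref{eq:main} in $X_\Phi$ is connected to every hyperbolic sink, and so lies on the boundary of its basin.
\end{corollary}

For the rest of this section, all weights are equal to $1$, so that $\Phi=0$, and $\kappa\in[0,1]$ is arbitrary.
The \emph{winding number} of a state is $\frac1{2\pi}\sum_ix_i$, with each $x_i$ taken in $(-\pi,\pi]$.
The \emph{$q$-twisted state} is $\frac{2\pi q}{n}\one$.
For $|q|<n/4$ it is a sink, with $q^\pm=n/4\pm q$, and we write $B_q$ for its basin.
For $n/4<p<3n/4$, the $p$-twisted state is a source, with $(q^+,q^-)=(p-3n/4,\,n/4-p)$.
By Theorem~\ref{thm:conn}, the part of $B_q$ that emanates from this source consists of exactly
\begin{align}
 \binom{n}{p-q}
\end{align}
disjoint open cells of dimension $n-1$.

Simulations in~\cite{Del19} show that initial and final winding numbers are correlated.
The next result shows that this correlation excludes no outcome.

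\begin{corollary}\label{cor:winding}
 Let $n\geq5$.
 For all integers $|q_{\rm ini}|<n/2$ and $|q_{\rm fin}|<n/4$, a nonempty open set of initial conditions with winding number $q_{\rm ini}$ converges to the $q_{\rm fin}$-twisted state.
\end{corollary}

\begin{proof}
 Let $r$ be the largest integer less than $n/2$.
 Since $r>n/4$, the $(\pm r)$-twisted states are sources.
 By Corollary~\ref{cor:source}, the basin $B_{q_{\rm fin}}$ contains open sets with winding numbers $r$ and $-r$.
 The basin is open and connected, and it stays connected when we remove the submanifolds $\{x_i=x_j=\pi\}$, $i\neq j$, which have codimension two.
 Near each remaining point, the winding number takes at most two values, and these are consecutive.
 It therefore takes the value $q_{\rm ini}$ at some remaining point.
 If an angle of this point equals $\pi$, we decrease it slightly and increase another one.
 The winding number is unchanged, and it is constant near the new point.
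\end{proof}

\begin{corollary}\label{cor:boundary}
 Let $n\notin4\Z$, and let $-n/4<q<q'<n/4$ be integers.
 The common boundary $\partial B_q\cap\partial B_{q'}$ is the union of the stable manifolds of the equilibria with
 \begin{align}\label{eq:boundary}
  q^+ &\leq n/4+q\, , & q^- &\leq n/4-q'\, .
 \end{align}
 Its codimension is exactly $q'-q$.
\end{corollary}

\begin{proof}
 By Theorem~\ref{thm:conn}, condition~\eqref{eq:boundary} describes the equilibria connected to both sinks.
 The first claim then follows from Theorems~\ref{thm:equiv} and~\ref{thm:closure}.
 A low equilibrium satisfying~\eqref{eq:boundary} has index $n/2-q^+-q^-\geq q'-q$, and equality occurs by Proposition~\ref{prop:eq}(ii).
 A high equilibrium has $|O|>n/2>q'-q$, so its index $|O|-1$ is also at least $q'-q$.
\end{proof}

\section{Cycles with unequal weights}\label{sec:tight}
For general weights, the equilibria of~\eqref{eq:kuramoto} modulo rotations still do not depend on $\kappa$.
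The connections, however, can depend on it.
When a strong edge locks, it passes an angle $\pm\pi$ to its neighbors.
In the oriented cycle a single neighbor receives all of it, and the two signs have the same effect.
In the undirected cycle each neighbor receives one half, and the sign matters.

\begin{proposition}\label{prop:counter}
 Let $n=6$, $a_1=...=a_5=1$ and $a_6=a$.
 For all sufficiently large $a$, the oriented and the undirected cycle are not topologically equivalent modulo common rotations.
\end{proposition}

\begin{proof}
 We show that the oriented cycle has a saddle of index one whose two unstable branches tend to the same sink, and that the undirected cycle has none.
 This property is preserved by topological equivalence.

 {\it Reduction.}
 The angle differences satisfy $\dot x=(P-I)\diag(1,...,1,a)\sin x$ on $X_0$, with $P$ as below~\eqref{eq:main}.
 We apply Theorem~\ref{thm:fenichel} with $\varepsilon=1/a$.
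 The fast vector field is $\sin x_6\cdot(P_{16},...,P_{56},-1)$.
 Its equilibria form the attracting torus $C_0=\{x_6=0\}$ and the repelling torus $C_\pi=\{x_6=\pi\}$.
 On both, the slow flow is~\eqref{eq:main} for five angles, with the irreducible doubly stochastic matrix
 \begin{align}
  \hat P_{ij} &\coloneqq P_{ij}+P_{i6}P_{6j}\, , & i,j &\in\{1,...,5\}\, .
 \end{align}
 We have $\Phi=0$ on $C_0$ and $\Phi=\pi$ on $C_\pi$.
 Both values are nonresonant, so both slow flows are Morse--Smale.
 At an equilibrium $|\sin x_6|\leq1/a$, so for large $a$ all equilibria lie on the two perturbed tori and are hyperbolic.

 There are two kinds of saddles of index one.
 Those of the first kind continue the saddles of index one in $C_0$.
 These are low, with one obtuse edge, and by Theorem~\ref{thm:conn} each is connected to two different sinks.
 This persists for large $a$.

 Those of the second kind continue the sinks $\pm\frac\pi5\one$ of $C_\pi$.
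 By the symmetry $x\mapsto-x$, it suffices to treat $\frac\pi5\one$.
 As $a\to\infty$, its unstable branches follow the fast orbits to the two points of $C_0$ given by
 \begin{align}\label{eq:landing}
  x_i &= \pi/5\pm\pi P_{i6}\, , & i &\in\{1,...,5\}\, .
 \end{align}
 If such a point is in the basin of a sink of the slow flow, then for large $a$ the branch converges to the continuation of this sink.

 {\it Oriented cycle.}
 Both points~\eqref{eq:landing} are equal to $(\frac\pi5,\frac\pi5,\frac\pi5,\frac\pi5,\frac{6\pi}5)$, where the function $V$ of the slow flow is $5-3\cos\frac\pi5<3$.
 The equilibria in $C_0$ other than $0$ have $(m,\alpha)=(5,\pm\frac{2\pi}5)$, or $(m,\alpha)=(3,\pm\frac\pi3)$, or $m\leq1$.
 By~\eqref{eq:q_eq}, they all have $V>3$.
 Both branches therefore tend to the sink $0$.

 {\it Undirected cycle.}
 The points~\eqref{eq:landing} have the form $(u,v,w,v,u)$, with $v=w=\frac\pi5$ and $u\in\{-\frac{3\pi}{10},\frac{7\pi}{10}\}$.
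 The first has the label of the sink $0$ and no obtuse edge, so it converges to $0$.
 For the second, the slow flow is
 \begin{align}
  \dot u &= \frac{\sin v-\sin u}{2}\, , & \dot v &= \frac{\sin u+\sin w}{2}-\sin v\, , & \dot w &= \sin v-\sin w\, ,
 \end{align}
 with $2u+2v+w=2\pi$.
 As long as $u\in(\frac\pi2,\pi)$, the angles $v$ and $w$ stay below $\frac\pi2$ by Lemma~\ref{lem:lock}, and they stay positive because $\dot v\geq-v$ and $\dot w\geq-w$.
 Then $\frac\pi2>\pi-u=v+w/2>v$, so $u$ decreases.
 If $u$ never reached $\frac\pi2$, the solution would keep its initial label $(\{1,5\},\frac14,\frac14)$.
 By Lemma~\ref{lem:conv}(i) it would converge to $(\pi,0,0,0,\pi)$, which is impossible since $u$ decreases.
 So edges $1$ and $5$ lock on side $+1$, the label becomes $(\emptyset,\frac94,\frac14)$, and the solution converges to $\frac{2\pi}5\one$.
 The two branches tend to different sinks.
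\end{proof}

\section{Conclusion}
For identical oscillators with couplings of equal magnitude and $n-2n^-\notin4\Z$, orienting a cycle does not change its phase portrait modulo common rotations.
Both flows are Morse--Smale, and their connections are read off from the set of obtuse edges and two monotone winding numbers.
The description of the connections between hyperbolic states also holds when $n-2n^-\in4\Z$.

Two questions remain open.
We do not know whether the conjugacies between cells can be replaced by a global equivalence when $n-2n^-\in4\Z$.
In the nonresonant case, the equivalence holds for weights of nearly equal magnitude and can fail when one weight is large, but we do not know the exact set of weights for which it holds.

\appendix
\section{Classical results}\label{ap}
\begin{theorem}[Ostrowski and Schneider~\cite{Ost62}]\label{thm:inertia}
 Let $H$ be a quadratic form whose derivative along $\dot y=Jy$ is negative definite.
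 Then $J$ has no eigenvalue on the imaginary axis, and the number of its eigenvalues with positive real part equals the number of negative squares of $H$.
\end{theorem}

A smooth flow without periodic orbits on a closed manifold is \emph{Morse--Smale} if its nonwandering set consists of finitely many hyperbolic equilibria, all of whose stable and unstable manifolds intersect transversally.

\begin{theorem}[Palis and Smale~\cite{Pal70}, see also~\cite{Rob74}]\label{thm:PS}
 Every vector field sufficiently $C^1$-close to a Morse--Smale vector field is topologically equivalent to it.
 The homeomorphism can be taken as close to the identity as desired if the perturbation is small enough.
\end{theorem}

\begin{theorem}[Smale~\cite{Sma60}]\label{thm:closure}
 For a Morse--Smale flow without periodic orbits, the closure of $W^s(e')$ is the union of the manifolds $W^s(e)$ over all equilibria $e$ with $W^u(e)\cap W^s(e')\neq\emptyset$.
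\end{theorem}

\begin{theorem}[Fenichel~\cite{Fen79}]\label{thm:fenichel}
 Let $F$ and $G$ be smooth vector fields, and let $C$ be a closed manifold of equilibria of $F$ whose normal eigenvalues have nonzero real part.
 For small $\varepsilon>0$, the field $F+\varepsilon G$ has a normally hyperbolic invariant manifold $C_\varepsilon$, which contains all complete orbits lying in a fixed neighborhood of $C$.
 As $\varepsilon\to0$, $C_\varepsilon$ and its local stable and unstable fibers converge to $C$ and its fibers.
 The field $\varepsilon^{-1}F+G$ on $C_\varepsilon$ converges in $C^1$ to the slow field on $C$, which is the projection of $G$ onto $TC$ along the normal eigenspaces of $DF$.
\end{theorem}

\end{document}
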